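# Smoothing ADMM Finds Local Minimizers of Quantile Regression with Non-Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing ADMM with increasing penalty (SIAD) of Mirzaeifard, Venkategowda, Gogineni and Werner solves quantile regression with the MCP or SCAD penalty. Its guarantee is convergence to a KKT point, with a subgradient bound of order $o(k^{-1/4})$. Such a point may be a saddle. We prove that for almost every data set SIAD, unchanged and started at zero, approaches the set of local minimizers. No noise, damping or random initialization is used. The limit is a sharp local minimizer unless it interpolates the data with more nonzero coefficients than samples. With an occasional pruning step and linear solve, this exception disappears, and the method stops after finitely many iterations at an exact, certified, sharp local minimizer. The same conclusions hold for every design in general position, every fixed start, almost every response, and all but countably many values of the concavity parameter. An example shows that the condition on the design cannot be dropped. For arbitrary data, we also prove that the whole sequence converges, with subgradient bound $O(k^{-3/4})$.

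## I. Introduction

Quantile regression describes how predictors affect different parts of a response distribution, and it tolerates heavy tails. For sparse models it is often combined with the smoothly clipped absolute deviation (SCAD) penalty [2] or the minimax concave penalty (MCP) [3]. Global minimization with such penalties is NP-hard in general [4], and the oracle theory is formulated for local minimizers [5]. It therefore matters whether an algorithm finds one.

Mirzaeifard *et al.* [1] proposed SIAD, a single-loop ADMM with penalty $\sigma_k=c\sqrt k$ and smoothing width $\beta/\sigma_k$. For $\beta\ge\sqrt3$, their main theorems state convergence to a Karush–Kuhn–Tucker (KKT) point and an $o(k^{-1/4})$ bound on a subgradient of the augmented Lagrangian. Their stationarity argument treats convergent subsequences. Our proofs do not use these theorems.

Stronger first-order results are available for related methods. Variable smoothing [6] and Yuan's ADMM [7] reach approximate stationarity in $O(\epsilon^{-3})$ iterations. Tao [8] and Xu, Li and Pong [9] prove whole-sequence convergence of variable smoothing schemes with bounded iterates. For level-bounded objectives satisfying a subtransversality condition, Lin *et al.* [10] obtain $O(\epsilon^{-2})$ complexity for two-block ADMM with a fixed penalty, and linear convergence when the Kurdyka–Łojasiewicz exponent is at most $1/2$. None of these results excludes saddle points. Exact recovery from a smoothed problem is known for convex $\ell_1$ and quantile regression [11], [12]. Bian and Chen [13] reach local minimizers of cardinality-penalized problems through the capped-$\ell_1$ penalty, whose pieces have no negative curvature.

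Saddle avoidance is usually proved for almost every initial point [14]. This approach has been extended to vanishing step sizes [15], [16], damped proximal methods [17] and Bregman ADMM [18]. Other results rely on stochastic updates [19]. SIAD, however, is deterministic and starts at zero. Its thresholding steps also collapse open sets, so even a random start can fail (Section V).

We instead vary one parameter of the problem. Once the branches taken by the first $K$ iterations are recorded, the $K$-th iterate is a rational function of this parameter. Convergence to a saddle imposes an analytic equation on it. We continue this equation to a regime in which the penalty has almost no curvature. There the saddle moves to infinity while the continued iterate stays bounded, so the equation has only countably many solutions. The contributions are as follows.

- **Local optimality (Theorem 2).** For almost every data set, SIAD approaches the set of local minimizers from its prescribed start. Every limit with at most as many nonzero coefficients as samples is a sharp local minimizer.
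- **Finite termination (Theorem 3).** With two occasional extra steps, the method returns an exact sharp local minimizer of the unsmoothed problem, together with a certificate.
- **Arbitrary data (Theorem 1).** In preparation, we prove convergence of all iterates for every $\beta>1/2$, without assuming boundedness. For the schedule of [1], the subgradient bound is $O(k^{-3/4})$.
- **Necessity (Proposition 1).** For one degenerate design, SIAD converges to a saddle on an open set of responses, parameters and initial points.

The descent estimate refines that of [1]. Obtaining an error bound piece by piece is a familiar device [20]. Bounded trajectories near a saddle are described by the Lyapunov–Perron method, as in [15], [19]. The final linear solve follows the idea of [11], [12].

Section II collects preliminaries and Section III states the algorithm. Section IV contains the proofs, Section V the example, and Section VI the conclusions.

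***Mathematical Notations:*** $X_p$ is the $p$-th column of $X$, $X_S$ consists of the columns in $S$, and $X_{ZS}$ is the submatrix with rows $Z$ and columns $S$. Unit vectors are written $\mathbf e_i$. Vectors indexed by a subset are padded with zeros when needed. We write $\Delta x^k=x^k-x^{k-1}$. The positive constants $C,c_1,c_2,\dots$ may depend on the data and the run, but not on $k$, and $C$ may change between lines.

## II. Preliminaries

### A. Sparse Quantile Regression Framework

Let $X\in\mathbb R^{n\times P}$ have nonzero columns, and let $y\in\mathbb R^n$, $\tau\in(0,1)$ and $\lambda>0$. We minimize
$$F(w)=\ell(y-Xw)+G(w),\qquad \ell(z)=\sum_i\rho_\tau(z_i),\qquad G(w)=\sum_p g(w_p).$$
Here $\rho_\tau(t)=\max\{\tau t,(\tau-1)t\}$, and $g$ is $n$ times the MCP or SCAD penalty. Thus $g$ is even and continuous, $g(0)=0$, and for $t>0$,
$$g'(t)=\begin{cases}(n\lambda-\kappa t)_+, & \kappa=n/\gamma,\ \gamma\ge1\quad\text{(MCP)},\\ \min\{n\lambda,(n\lambda+\kappa\lambda-\kappa t)_+\}, & \kappa=n/(\gamma-1),\ \gamma\ge2\quad\text{(SCAD)}.\end{cases}$$
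The function $g(t)+\kappa t^2/2$ is convex, and $\partial g(0)=[-n\lambda,n\lambda]$. For $|t|\ge\gamma\lambda$, $g$ equals its maximum $\bar g$.

The *knots* are $\pm\gamma\lambda$ and, for SCAD, also $\pm\lambda$. The *pieces* of $g$ are $\{0\}$ and the intervals cut out by zero and the knots. Each knot is assigned to the adjacent interval on which $g$ is affine. If $w$ has support $S$, then
$$\nabla_SG(w)=b^0-\kappa Dw_S,\qquad b^0=\begin{cases}n\lambda\varsigma&\text{(MCP)},\\ n\lambda\varsigma+\kappa\lambda D\varsigma&\text{(SCAD)}.\end{cases}\tag{1}$$
The diagonal $0$–$1$ matrix $D$ marks the coordinates in strictly concave pieces. We set $\varsigma_p=\operatorname{sign}w_p$ if $|w_p|<\gamma\lambda$, and $\varsigma_p=0$ otherwise.

A *KKT pair* $(w,u)$ satisfies $u\in\partial\ell(y-Xw)$ and $X^Tu\in\partial G(w)$. Let $Z$ be its set of zero residuals, and put $A=X_{ZS}$. The pair is *strictly complementary* if
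$$\tau-1<u_i<\tau\quad(i\in Z),\qquad |X_p^Tu|<n\lambda\quad(p\notin S).\tag{2}$$

**Definition 1.** A KKT pair is:

- a *vertex* if (2) holds and $A$ is square and nonsingular (the case $S=Z=\emptyset$ is included);
- a *dense interpolant* if $Xw=y$, $|S|>n$, and $|w_p|\ge\gamma\lambda$ on $S$;
- a *regular saddle* if (2) holds, no $w_p$ is a knot, and
$$\operatorname{rank}A=|Z|<|S|,\qquad \ker A\cap\ker D=\{0\}.\tag{3}$$

**Lemma 1.** *A vertex is a sharp local minimizer: $F(w+d)\ge F(w)+c_0\|d\|$ for some $c_0>0$ and all small $d$. A dense interpolant with $|w_p|>\gamma\lambda$ on $S$ is a local minimizer.*

*Proof.* Convexity of $\ell$, weak convexity of $g$ and (2) give, for some $c'>0$,
$$F(w+d)-F(w)\ge c'\big(\|(Xd)_Z\|_1+\|d_{S^c}\|_1\big)-\tfrac\kappa2\|d\|^2 .$$
The bracket is a norm of $d$ when $A$ is nonsingular. In the second case the loss is zero, and no term of $G$ can decrease locally. ∎

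### B. General Position

**Definition 2.** Let $\mathcal V$ be a finite set containing $0$ and $\pm n\lambda$. The design is in *general position* relative to $\mathcal V$ if:

- **(G1)** every square submatrix of $X$ is nonsingular;
- **(G2)** no $u\ne0$ satisfies more than $n$ of the $n+P$ conditions $u_i\in\{\tau-1,\tau\}$ and $X_p^Tu\in\mathcal V$.

Unless stated otherwise, $\mathcal V=\{0,\pm n\lambda\}$.

For each $\mathcal V$, almost every $X$ is in general position. This is clear for (G1), which makes any $n$ of the vectors $\mathbf e_i,X_p$ independent. Among $n+1$ conditions with prescribed values, one involves a column $X_p$. The other $n$ determine $u$ without reference to $X_p$. If $u\neq0$, the remaining condition confines $X_p$ to a hyperplane. The same argument allows a fixed column of ones, provided none of $n\tau$ and $n\tau\pm n\lambda$ is an integer.

### C. Smoothing Approximation

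Put $\tau_0=\tau-\frac12$. As in [1], the loss is replaced by
$$h_\mu(z)=\sum_i\big(\tau_0z_i+\tfrac12\psi_\mu(z_i)\big),\qquad \psi_\mu(t)=\begin{cases}|t|,&|t|\ge\mu,\\ \frac{t^2}{2\mu}+\frac\mu2,&|t|<\mu.\end{cases}$$
The function $h_\mu\ge\ell$ is convex. Its gradient lies in $[\tau-1,\tau]^n$ and is $1/(2\mu)$-Lipschitz. With $q(u)=\sum_i(\frac14-(u_i-\tau_0)^2)$, direct computation gives, for $0<\mu'\le\mu$,
$$\partial_\mu h_\mu(z)=q(\nabla h_\mu(z))\ge0,\qquad \|\nabla h_\mu(z)-\nabla h_{\mu'}(z)\|\le\frac{\sqrt n}{2}\,\frac{\mu-\mu'}{\mu}.\tag{4}$$
We write $F_\mu(w)=h_\mu(y-Xw)+G(w)$.

The *pattern* of $(w,z)$ at width $\mu$ records the piece containing each $w_p$, and which of $z_i\le-\mu$, $|z_i|<\mu$, $z_i\ge\mu$ holds for each $i$. There are finitely many patterns. A pattern determines $S$, $D$, $b^0$, the set $Z=\{i:|z_i|<\mu\}$, and $A=X_{ZS}$. It also determines the vector $\bar u$ that equals $\tau_0$ on $Z$ and $\rho_\tau'(z_i)$ elsewhere. Then
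$$\nabla h_\mu(z)=\bar u+\frac{z_Z}{2\mu},\qquad\text{and we put}\quad b=b^0-X_S^T\bar u.\tag{5}$$

## III. Smoothing ADMM and Its Exact Termination

Throughout, $c>0$, $0<a<1$, $\beta>\frac12$, and
$$\sigma_k=ck^a,\qquad \mu_k=\beta/\sigma_k,\qquad \eta=1/(2\beta)<1 .$$
Hence $\nabla h_{\mu_k}$ is $\eta\sigma_k$-Lipschitz. The augmented Lagrangian is
$$\mathcal L_k(w,z,u)=G(w)+h_{\mu_k}(z)-u^T(z+Xw-y)+\tfrac{\sigma_k}2\|z+Xw-y\|^2 .$$

> **Algorithm 1 (SIAD [1]).** Given $(w^0,z^0,u^0)$, repeat for $k=1,2,\dots$
> 1. Minimize $\mathcal L_k$ successively over $w_1,\dots,w_P$, breaking ties arbitrarily.
> 2. Set $z^k=\arg\min_z\mathcal L_k(w^k,z,u^{k-1})$.
> 3. Set $u^k=u^{k-1}-\sigma_kr^k$, where $r^k=z^k+Xw^k-y$.

In [1], $a=\frac12$, the start is zero, and the multiplier is $\Psi=-u$.

> **Algorithm 2 (SIAD with exact termination).** Fix an infinite set $\mathcal K$ of iterations, such as the powers of two. Run Algorithm 1. After each $k\in\mathcal K$, take $S$ and $Z$ from the pattern of $(w^k,z^k)$ at width $\mu_k$ and do the following.
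>
> *Test.* If $X_{ZS}$ is square and nonsingular, set $\hat w_S=X_{ZS}^{-1}y_Z$ and $\hat w_{S^c}=0$. If $\hat w$ has support $S$ and zero residuals exactly on $Z$, define $\hat u$ by $\hat u_i=\rho_\tau'((y-X\hat w)_i)$ for $i\notin Z$ and $X_S^T\hat u=\nabla_SG(\hat w)$. If (2) holds, return $(\hat w,\hat u)$.
>
> *Prune.* If $|S|>n$, let $T$ index $n+1$ entries of $w^k$ of largest magnitude, and let $p=\min T$. If $X_{T\setminus\{p\}}$ is nonsingular, define $w'$ by $w'_p=0$, $Xw'=Xw^k$, and $w'=w^k$ off $T$. Replace $w^k$ by $w'$ if $G(w')\le G(w^k)-\bar g/2$.

Any returned pair is a vertex. By Lemma 1, it certifies a sharp local minimizer whatever the data are.

## IV. Convergence Proof

We first show that the iterates converge. We then classify the possible limits and exclude the saddles.

### A. Convergence for Arbitrary Data

Define
$$R_k^2=\sigma_k^2\|\Delta w^k\|^2+\sigma_k^2\|\Delta z^k\|^2+\|\Delta u^k\|^2 ,$$
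and let $\bar M$ be the lower triangular part of $X^TX$, including the diagonal. The optimality conditions of Algorithm 1 are
$$u^k=\nabla h_{\mu_k}(z^k),\qquad \xi^k:=X^Tu^{k-1}-\sigma_k\big(X^Tr^{k-1}+\bar M\Delta w^k\big)\in\partial G(w^k).\tag{6}$$
Since $\sigma_kr^k=-\Delta u^k$ and $r^{k-1}=r^k-\Delta z^k-X\Delta w^k$, they imply
$$\|\xi^k-X^Tu^k\|\le CR_k,\qquad \|\nabla h_{\mu_k}(y-Xw^k)-u^k\|\le R_k .\tag{7}$$
In particular, both $\operatorname{dist}(0,\partial F_{\mu_k}(w^k))$ and $\operatorname{dist}(0,\partial\mathcal L_k(w^k,z^k,u^k))$ are at most $CR_k$.

**Lemma 2 (Descent Property).** *Let $L_k=\mathcal L_k(w^k,z^k,u^k)$. For all large $k$,*
$$0\le F_{\mu_k}(w^k)\le L_k\le F_{\mu_k}(w^k)+\tfrac{\sigma_k}2\|r^k\|^2,\tag{8}$$
$$L_{k+1}\le L_k+(\mu_{k+1}-\mu_k)q(u^k)-c_1\mu_{k+1}R_{k+1}^2+C\mu_k\Big(\frac{\|\Delta u^k\|^2}{k}+\frac1{k^2}\Big).\tag{9}$$

*Proof.* Expand $h_{\mu_k}(z^k-r^k)$ at $z^k$. Convexity, smoothness and $\eta<1$ give (8).

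For (9), we follow the updates in order and write $\sigma=\sigma_{k+1}$. By (4), changing $\mu$ adds $(\mu_{k+1}-\mu_k)q(u^k)+O(\mu_k/k^2)$. Changing the penalty adds at most $C\mu_k\|\Delta u^k\|^2/k$. For large $k$ the coordinate problems are strongly convex, so the sweep subtracts at least $\frac12(\sigma\min_p\|X_p\|^2-\kappa)\|\Delta w^{k+1}\|^2$.

Put $\delta=\nabla h_{\mu_{k+1}}(z^{k+1})-\nabla h_{\mu_{k+1}}(z^k)$, so that $\|\delta\|\le\eta\sigma\|\Delta z^{k+1}\|$. Since $h_{\mu_{k+1}}$ is convex and $\eta\sigma$-smooth, the $z$-update subtracts at least
$$\frac\sigma2\|\Delta z^{k+1}\|^2+\frac{\|\delta\|^2}{2\eta\sigma}\ \ge\ \frac{(1-\eta)\sigma}2\|\Delta z^{k+1}\|^2+\frac{\|\delta\|^2}{\eta\sigma}.$$
The multiplier update adds $\|\Delta u^{k+1}\|^2/\sigma$. By (4), $\|\Delta u^{k+1}-\delta\|\le C/k$. As $\eta<1$, Young's inequality gives $\|\delta\|^2/\eta\ge(1+c')\|\Delta u^{k+1}\|^2-C/k^2$ for some $c'>0$. Adding these contributions proves (9). ∎

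Set $E_k=L_k+c_1\mu_kR_k^2\ge0$. Since $1/k=o(\mu_k)$, for large $k$ we have
$$E_{k+1}\le E_k+(\mu_{k+1}-\mu_k)q(u^k)-\tfrac{c_1}2\mu_kR_k^2+C\mu_kk^{-2}.\tag{10}$$
Thus $E_k$ is bounded. This does not bound $w^k$, because $F$ need not be coercive. The next estimate is therefore uniform over all $w$.

**Lemma 3 (Critical Value Curves).** *There are $\delta_0,C>0$ and finitely many pairs of functions $(V_j,\upsilon_j)$, real analytic near $[-\delta_0,\delta_0]$ and satisfying $V_j'=q(\upsilon_j)$, with the following property. If $0<\mu\le\delta_0$ and $\varrho:=\operatorname{dist}(0,\partial F_\mu(w))\le\delta_0$, then for some $j$,*
$$|F_\mu(w)-V_j(\mu)|\le C\varrho^2,\qquad \|\nabla h_\mu(y-Xw)-\upsilon_j(\mu)\|\le C\varrho .$$

*Proof.* Fix the pattern of $(w,y-Xw)$. For a constant $Q_0$ determined by the pattern, the quadratic
$$Q_\mu(x)=Q_0+b^Tx-\frac\kappa2x^TDx+\frac{\|y_Z-Ax\|^2}{4\mu}+\frac{\mu|Z|}4$$
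satisfies $Q_\mu(w_S)=F_\mu(w)$ and $\|\nabla Q_\mu(w_S)\|\le\varrho$. With $v=(y_Z-Ax)/(2\mu)$, its gradient is $b-\kappa Dx-A^Tv$.

Let $\mathcal N=\ker A\cap\ker D$. Then $\operatorname{dist}(b,\mathcal N^\perp)\le\varrho$ and $\operatorname{dist}(y_Z,\operatorname{range}A)\le\sqrt n\,\mu$. For small $\delta_0$, only patterns with $b\in\mathcal N^\perp$ and $y_Z\in\operatorname{range}A$ can therefore occur. For these, $Q_\mu$ is constant along $\mathcal N$, and we replace $w_S$ by its projection $x$ onto $\mathcal N^\perp$.

Consider the operator
$$\mathcal A_\mu(x,v)=(\kappa Dx+A^Tv,\ Ax+2\mu v)\quad\text{on }\mathcal N^\perp\times\operatorname{range}A .$$
If $\mathcal A_0(x,v)=0$, then $Ax=0$ and $x^TDx=0$. Hence $x=0$, and then $v=0$. So $\mathcal A_\mu^{-1}$ exists and is analytic near $\mu=0$.

Put $(x_\mu,v_\mu)=\mathcal A_\mu^{-1}(b,y_Z)$, $\upsilon(\mu)=\bar u+v_\mu$ and $V(\mu)=Q_\mu(x_\mu)$. The fourth term of $V$ equals $\mu\|v_\mu\|^2$, so $V$ extends analytically across zero. Since $\nabla Q_\mu(x_\mu)=0$, we get $V'=|Z|/4-\|v_\mu\|^2=q(\upsilon)$.

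Finally, $\mathcal A_\mu(x-x_\mu,v-v_\mu)=(-\nabla Q_\mu(x),0)$ gives $\|x-x_\mu\|+\|v-v_\mu\|\le C\varrho$. The identity $Q_\mu(x)-V(\mu)=\frac12\nabla Q_\mu(x)^T(x-x_\mu)$ completes the proof. ∎

**Theorem 1 (Global Convergence).** *For all data and every start, the iterates of Algorithm 1 converge to $(w^*,y-Xw^*,u^*)$, where $(w^*,u^*)$ is a KKT pair. Moreover,*
$$\|w^k-w^*\|=O(k^{-a}),\qquad \operatorname{dist}\big(0,\partial\mathcal L_k(w^k,z^k,u^k)\big)=O(k^{-1+a/2}).$$
*For $a=\frac12$ these rates are $O(k^{-1/2})$ and $O(k^{-3/4})$.*

*Proof.* All statements concern large $k$. Put $\omega_k^i=E_k-V_i(\mu_k)$.

*Step 1: descent relative to each curve.* For each $k$, some $j$ satisfies
$$|\omega_k^j|\le CR_k^2,\qquad \|u^k-\upsilon_j(\mu_k)\|\le CR_k .\tag{11}$$
For small $R_k$ this follows from Lemma 3, (7) and (8). Such $k$ exist by (10), so the family of curves is nonempty. For the other $k$, (11) holds because its left sides are bounded.

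Analyticity at zero gives $\mu|V_i'-V_j'|\le C|V_i-V_j|$ for small $\mu>0$. Hence, for every $i$,
$$\mu_k|q(u^k)-V_i'(\mu_k)|\le C\big(\mu_kR_k+|\omega^i_k|+R_k^2\big).$$
Subtract the Taylor expansion of $V_i(\mu_{k+1})$ from (10). Using $\mu_k-\mu_{k+1}\le\mu_k/k$, Young's inequality and $1/k=o(\mu_k)$, we obtain
$$\omega_{k+1}^i\le\omega_k^i+\frac Ck|\omega_k^i|-\frac{c_1}4\mu_kR_k^2+C\mu_kk^{-2}.\tag{12}$$

*Step 2: the energy follows one curve.* Each $V_i-V_j$ is zero or asymptotic to a nonzero multiple of a power of $\mu$. Thus $k^2|V_i(\mu_k)-V_j(\mu_k)|$ is bounded or tends to infinity. Group the curves for which it is bounded, and keep one from each group. Number these so that $V_1(\mu_k)<\dots<V_m(\mu_k)$.

Let $i(k)$ be the smallest index minimizing $|\omega_k^i|$ among them. By (11), $|\omega_k^{i(k)}|\le C(R_k^2+k^{-2})$. So for $i=i(k)$, (12) gives
$$\omega_{k+1}^i\le\omega_k^i-c_2\mu_k|\omega_k^i|+C_2\mu_kk^{-2}.\tag{13}$$
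The right side is increasing in $\omega_k^i$.

If $i<m$, let $\chi_k=V_{i+1}(\mu_k)-V_i(\mu_k)$. Then $\omega_k^i\le\chi_k/2$, $k^2\chi_k\to\infty$, and $\chi_{k+1}\ge(1-C/k)\chi_k$. Hence (13) yields $\omega_{k+1}^i<\chi_{k+1}/2$, and so $i(k+1)\le i(k)$. The index $i(k)$ is therefore eventually constant, and we drop it.

Induction in (13) gives $\omega_k\le C'k^{-2}$ for a sufficiently large $C'\ge2C_2/c_2$. If $\omega_k<-(2C_2/c_2)k^{-2}$ at some large $k$, then $\omega_{j+1}\le(1+c_2\mu_j/2)\omega_j$ for all $j\ge k$. Since $\sum_j\mu_j=\infty$, this contradicts boundedness. Thus $|\omega_k|\le Ck^{-2}$.

*Step 3: rates.* Now (12) reads
$$\tfrac{c_1}4\mu_kR_k^2\le\omega_k-\omega_{k+1}+C\mu_kk^{-2}.$$
This gives $R_k^2=O(k^{a-2})$, which is the subgradient bound. Summation gives $\sum_{k\le j<2k}\mu_jR_j^2\le C\mu_k/k$. By Cauchy–Schwarz, $\sum_{k\le j<2k}\mu_jR_j\le C\mu_k$. Adding dyadic blocks, we obtain
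$$\sum_{j\ge k}\big(\|\Delta w^j\|+\|\Delta z^j\|\big)\le C\mu_k .$$
So $w^k$ and $z^k$ converge at the stated rate.

By (11), $u^k$ approaches the finite set of all values $\upsilon_j(0)$. Since $\Delta u^k\to0$, it converges. Passing to the limit in (6) and (7), with $r^k\to0$, gives the KKT conditions. ∎

### B. Local Optimality

We next show that Definition 1 covers all KKT pairs outside an exceptional set of responses.

**Lemma 4 (Classification).** *Let $X$ be in general position. There are finitely many equations*
$$\kappa\,\phi^Ty=\nu_0+\nu_1\kappa,\qquad \phi\ne0,\tag{14}$$
*with coefficients depending only on $(X,\tau,\lambda)$, such that the following holds whenever none is satisfied. Every KKT pair is a vertex, a regular saddle or a dense interpolant, and every dense interpolant is a limit of local minimizers.*

*Proof.* We collect the equations as we go. Note that $\kappa\gamma$ equals $n$ or $n+\kappa$, so it is affine in $\kappa$.

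Let $(w,u)$ be a KKT pair. If $|Z|>|S|$, then $y_Z$ lies in the proper subspace $\operatorname{range}A$, which gives an equation (14). Hence $|Z|\le|S|$, and $A$ has full row rank by (G1).

*Case $u=0$.* All residuals vanish, $|w_p|\ge\gamma\lambda$ on $S$, and (2) holds. The pair is a vertex if $|S|=n$, and a dense interpolant otherwise.

*Case $u\ne0$.* Put $S_0=\{p\in S:D_{pp}=0\}$. The rows outside $Z$ and the columns in $S_0$ supply $n-|Z|+|S_0|$ of the conditions in (G2). Hence $|S_0|\le|Z|$, and (G1) gives $\ker A\cap\ker D=\{0\}$. The KKT equations
$$\begin{pmatrix}D&A^T\\A&0\end{pmatrix}\begin{pmatrix}\kappa w_S\\u_Z\end{pmatrix}=\begin{pmatrix}b^0-X_{Z^cS}^Tu_{Z^c}\\ \kappa y_Z\end{pmatrix}$$
therefore have a nonsingular symmetric matrix. Let $W$ and $Y$ be the upper right and lower right blocks of its inverse. Then $DW+A^TY=0$, $AW=I$ and $Y=Y^T$. Up to terms that are affine in $\kappa$ and independent of $y$, we have $\kappa w_S=\kappa Wy_Z$ and $u_Z=\kappa Yy_Z$.

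Suppose $w_p$ is a knot. Then $p\in S_0$, so the matrix maps $(\mathbf e_p,0)$ to $(0,A\mathbf e_p)$. Thus $WA\mathbf e_p=\mathbf e_p$, and row $p$ of $W$ is nonzero. The knot condition is then an equation (14).

Suppose (2) fails. This supplies one more condition in (G2), so $|S_0|<|Z|$. It also prescribes $v^Tu_Z$, where $v=\mathbf e_i$ with $i\in Z$, or $v=X_{Z\{p\}}$ with $p\notin S$. By (G1), $v\notin\operatorname{range}X_{ZS_0}$. If $Yv=0$, then $DWv=0$, and $v=AWv$ would lie in that range. So $Yv\ne0$, and we again obtain an equation (14).

Outside these equations, the pair is a vertex if $|Z|=|S|$, and a regular saddle otherwise.

*Dense interpolants.* For such a $w$, the polyhedron
$$\{x\in\mathbb R^S:\ X_Sx=y,\ \ \operatorname{sign}(w_p)\,x_p\ge\gamma\lambda\ \ (p\in S)\}$$
has an extreme point. At most $n$ of the inequalities are strict there. If fewer than $n$ are strict, then $y$ minus $\gamma\lambda$ times a signed sum of columns lies in the span of fewer than $n$ columns. This is an equation (14). Otherwise the $n$ corresponding columns form a basis, and a small perturbation gives a point of the polyhedron at which all inequalities are strict. By Lemma 1, the open segment from that point to $w$ consists of local minimizers. ∎

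**Lemma 5 (Identification).** *If the limit in Theorem 1 satisfies (2), then for large $k$ the pattern of $(w^k,z^k)$ at width $\mu_k$ has the same $S$ and $Z$ as the limit. If the limit is a regular saddle, the pattern is eventually constant and satisfies (3).*

*Proof.* Nonzero limiting coefficients and residuals keep their signs and stay away from zero. For $i\in Z$, $u_i^k$ is eventually in $(\tau-1,\tau)$, which forces $|z_i^k|<\mu_k$. If $p\notin S$ and $w_p^k\ne0$ along a subsequence, then $|\xi_p^k|\to n\lambda$ along it. This contradicts $\xi_p^k\to X_p^Tu^*$ and (2). Finally, a nonzero limit that is not a knot lies in the interior of its piece. ∎

Suppose now that the pattern is constant for $k\ge K-1\ge1$ and satisfies (3). Off $Z$ the multiplier is constant, so $r^k$ vanishes there for $k\ge K$. Write
$$x^k=w_S^k,\quad t^k=z_Z^k,\quad e^k=Ax^k-y_Z,\quad \zeta^k=(e^k,t^k),\quad M=\bar M_{SS},\quad \theta_k=\frac{\sigma_{k-1}}{\sigma_k}.$$
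By (5) and (6), for $k>K$,
$$\begin{aligned}M\Delta x^k&=A^T\big(\eta\theta_kt^{k-1}-t^{k-1}-e^{k-1}\big)-\sigma_k^{-1}(b-\kappa Dx^k),\\ (1+\eta)t^k&=\eta\theta_kt^{k-1}-e^k.\end{aligned}\tag{15}$$
Observe that
$$M+M^T-A^TA\succeq\operatorname{diag}(\|X_p\|^2)_{p\in S}\succ0.\tag{16}$$

Let the columns of $B$ be a basis of $\ker A$. Then $B^TDB\succ0$, and $B^TMB$ has positive definite symmetric part. Put $\Pi=(B^TMB)^{-1}B^TM$. Since $\Pi B=I$, the map $x\mapsto(\Pi x,Ax)$ is invertible. Its inverse is $(\alpha,e)\mapsto B\alpha+\Gamma e$, where $A\Gamma=I$ and $\Pi\Gamma=0$. The *formal saddle*
$$x^*=\Gamma y_Z+B(B^TDB)^{-1}B^T\big(b/\kappa-D\Gamma y_Z\big)\tag{17}$$
solves $Ax^*=y_Z$ and $B^T(b-\kappa Dx^*)=0$.

In the next lemma, (15) is regarded as a linear recursion with free parameters $\kappa$ and $b$. The inequalities defining the pattern are not imposed.

**Lemma 6 (Bounded Trajectories).** *Fix a pattern satisfying (3) and a number $\bar\kappa>0$. For every sufficiently large $K$ there is a bounded, real analytic matrix function $\Lambda_K$ on $(0,\bar\kappa)$ with the following property. For all $\kappa\in(0,\bar\kappa)$ and all $b$, every bounded solution of (15) satisfies*
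$$\Pi(x^K-x^*)=\Lambda_K(\kappa)\begin{pmatrix}\zeta^K\\ b-\kappa Dx^*\end{pmatrix}.\tag{18}$$

*Proof.* Put $\alpha^k=\Pi(x^k-x^*)$, so that $x^k=x^*+B\alpha^k+\Gamma e^k$. Apply $(B^TMB)^{-1}B^T$ and $AM^{-1}$ to the first line of (15). Together with the second line, this gives
$$\begin{aligned}\sigma_k\Delta\alpha^k-\kappa(H\alpha^k+H_1\zeta^k)&=f^k,\\ \zeta^k-J(\theta_k)\zeta^{k-1}-\frac\kappa{\sigma_k}(H_2\alpha^k+H_3\zeta^k)&=\tilde f^k,\end{aligned}\tag{19}$$
with $f^k=0$ and $\tilde f^k=\sigma_k^{-1}U(b-\kappa Dx^*)$. Here $H=(B^TMB)^{-1}B^TDB$. The matrices $H_1,H_2,H_3,U$ and the affine function $J$ do not depend on $k$, $\kappa$ or $b$. If $Z=\emptyset$, the variable $\zeta$ is absent.

*Step 1: $J(1)$ is a contraction.* Use the norm
$$|\zeta|^2=\eta\|e\|^2+(1-\eta)\|e+t\|^2 .$$
The image $(e^+,t^+)=J(1)(e,t)$ is defined by
$$Md=A^T(\eta t-t-e),\qquad e^+=e+Ad,\qquad e^++t^+=-\eta(t^+-t).$$
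Changing first $e$ and then $t$, we find
$$|\zeta|^2-|\zeta^+|^2=d^T(M+M^T-A^TA)d+(1-\eta)(1+2\eta)\|t^+-t\|^2 .$$
By (16), the right side is nonnegative and vanishes only if $d=0$ and $t^+=t$. In that case $e+t=0$ and $A^Tt=0$, so $\zeta=0$ by (3). Hence $J(1)$ has operator norm less than one.

*Step 2: $\alpha$ contracts backward in time.* Use the inner product defined by $B^TDB$. For $\alpha\ne0$ and $v=B^TDB\alpha$, we have $\langle\alpha,H\alpha\rangle=v^T(B^TMB)^{-1}v>0$. Thus $\|I-sH\|\le1-c_3s$ in this norm for all small $s\ge0$.

*Step 3: solving (19).* Allow arbitrary bounded sequences $f,\tilde f$ and prescribe $\zeta^K$. Put $s_k=\kappa/\sigma_k$, and take $K$ so large that Step 2 applies for $s\le\bar\kappa/\sigma_K$. Since $\sum_ks_k=\infty$, for each bounded $\zeta$ the first equation has exactly one bounded solution,
$$\alpha^k=-\sum_{j>k}s_j\prod_{k<i<j}(I-s_iH)\,\big(H_1\zeta^j+f^j/\kappa\big).$$
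Telescoping gives $\sum_{j>k}s_j\prod_{k<i<j}(1-c_3s_i)\le1/c_3$. Therefore
$$\|\alpha\|_\infty\le C\big(\|\zeta\|_\infty+\|f\|_\infty/\kappa\big),$$
with $C$ independent of $\kappa$ and $K$.

After substitution, the second equation is a fixed point equation for $(\zeta^k)_{k>K}$ in $\ell^\infty$. Its Lipschitz constant is at most $\sup_{k>K}\|J(\theta_k)\|+C\bar\kappa/\sigma_K$. Since $\theta_k\to1$, this is less than one for large $K$. So (19) has exactly one bounded solution. When $f=0$, it satisfies
$$\|\alpha\|_\infty\le C\big(|\zeta^K|+\|\tilde f\|_\infty\big)\quad\text{uniformly in }\kappa\in(0,\bar\kappa).$$
Evaluating this solution at $K$ defines a bounded matrix function $\Lambda_K$ and proves (18).

*Step 4: analyticity.* Consider the Banach space of sequences $(\alpha^k,\zeta^k)_{k\ge K}$ with finite norm $\|\alpha\|_\infty+\|\zeta\|_\infty+\sup_{k>K}\sigma_k\|\Delta\alpha^k\|$. The map $(\alpha,\zeta)\mapsto(f,\tilde f,\zeta^K)$ defined by (19) is a bounded linear operator into $\ell^\infty\times\ell^\infty\times\mathbb R^{2|Z|}$. It is affine in $\kappa$, and by Step 3 it is bijective for each $\kappa\in(0,\bar\kappa)$. The Neumann series shows that its inverse is real analytic in $\kappa$. Hence so is $\Lambda_K$. ∎

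The bound on $\Lambda_K$ persists as $\kappa\downarrow0$, whereas (17) contains the factor $1/\kappa$. We exploit this along two families of penalties $G_\epsilon$:

- **(a)** $\lambda$ is fixed and $\gamma$ varies, with $\epsilon=\kappa$;
- **(b)** $\lambda$ and $\gamma$ are fixed, and $G_\epsilon(w)=G(\epsilon w)$ for $\epsilon>0$.

Label the pieces from left to right, so that patterns do not depend on $\epsilon$. Formula (1) then holds with polynomials $b^0(\epsilon)$ and $\kappa(\epsilon)$. In (a), $\kappa(\epsilon)=\epsilon$ and $b^0(0)=n\lambda\varsigma$. In (b), $\kappa(\epsilon)=\kappa\epsilon^2$ and $b^0(\epsilon)=\epsilon b^0$.

Call an infinite run of Algorithm 1 or 2 *trapped* if it is bounded, prunes finitely often, and eventually keeps one pattern satisfying (3).

**Lemma 7 (Continuation).** *Fix $X$, $y$, the start and all parameters other than $\epsilon$. Let $X$ be in general position, relative to $\mathcal V=\{0,\pm n\lambda,\pm\kappa\gamma\lambda\}$ in case (b). In either family, only countably many $\epsilon$ admit a trapped run.*

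*Proof.* *Step 1: the formal saddle escapes.* Fix a pattern satisfying (3). Then $D\ne0$, so $\varsigma\ne0$ and $b^0\ne0$. We claim that
$$B^T(b'-X_S^T\bar u)\ne0\qquad\text{for every nonzero }b'\in\mathcal V^S .$$
Otherwise $b'-X_S^T\bar u=A^Tv$ for some $v\in\mathbb R^Z$. The vector $u=\bar u+v$ then satisfies $X_S^Tu=b'$, so it is nonzero. It meets $|S|+n-|Z|>n$ of the conditions in (G2), a contradiction.

In case (a), take $b'=n\lambda\varsigma$ to get $B^Tb(0)\ne0$. In case (b), take $b'=b^0$ to see that the affine function $B^Tb(\epsilon)$ is not identically zero. In both cases $\|B^Tb(\epsilon)\|/\kappa(\epsilon)\to\infty$ as $\epsilon\downarrow0$. By (17),
$$\|\Pi x^*(\epsilon)\|\to\infty\quad(\epsilon\downarrow0),\qquad\text{while } b(\epsilon)-\kappa(\epsilon)Dx^*(\epsilon)\text{ is a polynomial.}\tag{20}$$

*Step 2: the early iterates are rational.* Discard the countably many $\epsilon$ for which $\kappa(\epsilon)=\sigma_k\|X_p\|^2$ for some $k$ and $p$. An *itinerary* of length $K$ lists the patterns produced by the updates of the first $K$ iterations, and the times and sets $T$ of any prunings. There are finitely many itineraries of each length.

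Given the itinerary, each coordinate update either returns zero or solves a linear equation with leading coefficient $\sigma_k\|X_p\|^2-\kappa(\epsilon)D_{pp}$. Each update of $z_i$ solves a linear equation with leading coefficient $\sigma_k$ or $(1+\eta)\sigma_k$. Each pruning is a linear map independent of $\epsilon$.

These formulas define rational functions $x^K(\epsilon)$ and $\zeta^K(\epsilon)$, which agree with every run having that itinerary. They have no pole at zero, because $\kappa(0)=0$.

*Step 3: counting.* Fix a final pattern satisfying (3), a positive integer $\bar\epsilon$, an integer $K$ large enough for Lemma 6 with $\bar\kappa=\kappa(\bar\epsilon)$, and an itinerary of length $K$. There are countably many such choices. For each, define
$$\Phi(\epsilon)=\Pi x^K(\epsilon)-\Pi x^*(\epsilon)-\Lambda_K(\kappa(\epsilon))\begin{pmatrix}\zeta^K(\epsilon)\\ b(\epsilon)-\kappa(\epsilon)Dx^*(\epsilon)\end{pmatrix}.$$
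After multiplication by a nonzero polynomial, $\Phi$ is real analytic on $(0,\bar\epsilon)$. As $\epsilon\downarrow0$, its second term is unbounded by (20), and its other terms are bounded. So $\Phi$ is not identically zero and has countably many zeros.

Given a trapped run at a value $\epsilon$ that was not discarded, choose $\bar\epsilon>\epsilon$. Choose $K$ large enough for Lemma 6, with $K-1$ beyond the last pruning and the last change of pattern. By (18), $\epsilon$ is a zero of the corresponding $\Phi$. ∎

We can now prove the main result.

**Theorem 2 (Local Optimality).** *Fix $\tau,\lambda,c,a$ and $\beta>\frac12$, and consider either of the following settings.*

- **(A)** *$X$ is in general position and the start is any fixed point. The response $y$ lies outside a finite union of hyperplanes determined by $(X,\tau,\lambda)$. The parameter $\gamma$ lies outside a countable set determined by the other inputs.*
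- **(B)** *$\gamma$ is any admissible value and the start is zero. The data $(X,y)$ lie outside a set of Lebesgue measure zero.*

*Then every run of Algorithm 1 satisfies*
$$\operatorname{dist}\big(w^k,\{\text{local minimizers of }F\}\big)=O(k^{-a}).$$
*Its limit $w^*$ is a vertex or a dense interpolant. In particular, if $w^*$ has at most $n$ nonzero entries, or if $Xw^*\ne y$, then $w^*$ is a sharp local minimizer. In that case, for every large $k$, the current pattern gives $w^*$ exactly through $w^*_S=X_{ZS}^{-1}y_Z$.*

*Proof.* We show that in both settings the conclusion of Lemma 4 holds and no run of either algorithm is trapped.

In (A), require $\phi^Ty\ne\nu_1$ for each equation (14). Each equation then holds for at most one $\kappa$. Exclude these values and the countable set from Lemma 7, family (a).

In (B), the set of $(X,y)$ for which the conclusion of Lemma 4 fails is semialgebraic. Its section in $y$ is null for almost every $X$, so the set is null.

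Let $\mathcal B$ be the set of $(X,y)$ admitting a trapped run from zero. It is the projection of a Borel set of pairs consisting of data and a sequence of iterates. It is therefore Lebesgue measurable. The substitution $w=\epsilon\tilde w$ turns a run with design $X/\epsilon$ and penalty $G$ into a run with design $X$ and penalty $G_\epsilon$ from family (b). It preserves the zero start. By Lemma 7, for almost every $X$ and every $y$, only countably many $\epsilon$ satisfy $(X/\epsilon,y)\in\mathcal B$. Tonelli's theorem gives
$$0=\int\!\!\int_1^2\mathbf 1_{\mathcal B}(X/\epsilon,y)\,d\epsilon\,d(X,y)=\operatorname{vol}(\mathcal B)\int_1^2\epsilon^{nP}\,d\epsilon .$$
So $\mathcal B$ is null.

By Theorem 1, every run converges to a KKT pair at rate $O(k^{-a})$. If this pair were a regular saddle, the run would be trapped by Lemma 5. Hence the pair is a vertex or a dense interpolant. By Lemmas 1 and 4, $w^*$ lies in the closure of the set of local minimizers. The remaining assertions follow from Lemmas 1 and 5. ∎

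**Remark 1.** Setting (B) holds with probability one whenever the data have a joint density. No sparsity, signal strength or restricted eigenvalue condition is needed. Setting (A) allows a column of ones, under the condition given after Definition 2. It also allows any warm start that does not depend on $\gamma$. If $P\le n$, dense interpolants do not exist.

### C. Finite Termination

Pruning removes the remaining alternative in Theorem 2.

**Theorem 3 (Finite Termination).** *In either setting of Theorem 2, for all $n$ and $P$, Algorithm 2 stops after finitely many iterations. It returns an exact KKT pair whose primal part is a sharp local minimizer of $F$ with at most $n$ nonzero entries.*

*Proof.* Any output is a vertex, so it suffices to prove termination. Suppose that the run is infinite.

Pruning leaves $z^k$, $u^k$ and $r^k$ unchanged. The proof of Lemma 2 uses only the relations $u^k=\nabla h_{\mu_k}(z^k)$ and $\sigma_kr^k=-\Delta u^k$ at the start of an iteration. It therefore remains valid after a pruning.

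Since $\|\Delta u^k\|^2\le n$ for $k\ge2$, inequality (9) shows that a late iteration raises $L_k$ by at most $C\mu_k/k$. These amounts are summable. Each pruning lowers $L_k$ by at least $\bar g/2$, and $L_k\ge0$. Hence there are finitely many prunings.

The proofs of Theorem 1 and Lemma 5 concern only large $k$, so they apply to the rest of the run. The run converges and is not trapped. Its limit is therefore a vertex or a dense interpolant.

If the limit is a dense interpolant, then $\sum_{p\in T}g(w_p^k)\to(n+1)\bar g$. The candidate $w'$ exists by (G1) and satisfies $\sum_{p\in T}g(w_p')\le n\bar g$. Pruning would then occur at every large $k\in\mathcal K$, a contradiction.

If the limit is a vertex, Lemma 5 shows that the test computes $(\hat w,\hat u)=(w^*,u^*)$ at every large $k\in\mathcal K$. The algorithm then stops, which is again a contradiction. ∎

## V. A Degenerate Design

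Randomizing the response, the tuning parameters and the start, even all together, cannot replace the assumption on $X$. Take $a=\frac12$ and
$$X=\begin{pmatrix}1&1\\ 1/\sqrt2&-1/\sqrt2\\ -1/\sqrt2&1/\sqrt2\end{pmatrix}.$$
This matrix violates (G1).

**Proposition 1.** *For MCP or SCAD, let $(y,\tau,\lambda,\gamma,c,\beta)$ be sufficiently close to $\big((\frac14,4,4),\frac12,\frac1{10},3,1,2\big)$, and let the start be sufficiently close to zero. Then Algorithm 1 converges to $w^*=(y_1/2,y_1/2)$, and some neighborhood of $w^*$ contains no local minimizer.*

*Proof.* We have $X^TX=2I$ and $2\sigma_k>\kappa$. Thus $w_p^k$ is the unique solution of
$$\pi_p^k\in\partial g(w_p^k)+2\sigma_kw_p^k,\qquad \pi^k=X^T\big(u^{k-1}-\sigma_k(z^{k-1}-y)\big).$$
It is zero when $|\pi_p^k|\le3\lambda$. At the stated values with zero start, $\pi_p^1=\frac14$, $z_1^1=\frac15$, $u_1^1=\frac1{20}$ and $\pi_p^2=(1+\sqrt2)/20$. Both values of $\pi_p$ are below $3\lambda=0.3$. By continuity, $w^1=w^2=0$ throughout a neighborhood.

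Whenever $w_1^k=w_2^k$, the rows $i=2,3$ satisfy
$$z_i^k=y_i-\Delta u_i^k/\sigma_k\ge y_i-1/c>\mu_k ,$$
so $u_i^k=\tau$. If this holds at iterations $k-1$ and $k$, then $z_i^k=y_i$. It follows that $\pi_1^{k+1}=\pi_2^{k+1}$. By induction, $w_1^k=w_2^k$ for all $k\ge1$.

By Theorem 1, the limit is a KKT pair with $w_1^*=w_2^*$ and $u_2^*=u_3^*=\tau$. Hence
$$|u_1^*|=|X_1^Tu^*|\le3\lambda<\min\{\tau,1-\tau\}.$$
So the first residual vanishes, and $w^*=(y_1/2,y_1/2)$.

Near this point, the loss is constant in the direction $(1,-1)$. The penalty is strictly concave in that direction, because $\lambda<y_1/2<\gamma\lambda$. No nearby point is therefore a local minimizer. ∎

## VI. Conclusions

For almost all data, the guarantee for SIAD has been strengthened from stationarity to local optimality, without adding randomness to the algorithm. Two occasional extra steps turn the asymptotic statement into finite termination at a certified sharp local minimizer. For arbitrary data, the whole sequence converges, the subgradient bound improves from $o(k^{-1/4})$ to $O(k^{-3/4})$, and $\beta>\frac12$ replaces $\beta\ge\sqrt3$.

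Two questions remain. The proof gives no explicit bound on the termination time. Also, when unpruned SIAD converges to a dense interpolant, we have not excluded a coefficient of magnitude exactly $\gamma\lambda$. In that case we have shown only that the limit lies in the closure of the set of local minimizers.
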